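# On the Number of Quantile Cuts in Offline Model-Based Optimization: An Algebraic Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-aware ranking (DAR) for offline model-based optimization cuts the data at one quantile and trains a surrogate to place the upper part above the lower part. We ask how many cuts are needed before such a loss controls the ranking of near-optimal designs, none of which appear in the data. For polynomials of degree at most $m$ and Gaussian or uniform designs, the answer is exactly $m$, in every dimension $d\ge2$. With $m$ cuts, the target ranking error is at most a multiple of the training ranking error, up to logarithms and with no mismatch term. The multiple is independent of the dimension. It grows polynomially as the objective approaches a function of one polynomial of degree at most $m/2$. With $m-1$ cuts, a surrogate can have vanishing training error and rank the unseen designs worse than chance. The proof rests on a dimension-free stable form of Lüroth's theorem: two polynomials with nearly parallel gradients are close to polynomial functions of one common polynomial.

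## 1 Introduction

Offline model-based optimization (MBO) learns a surrogate from a fixed set of evaluated designs and uses it to find better ones. In the usual benchmark protocol the best designs are withheld (Trabucco et al., 2022), so the surrogate must extrapolate. Tan et al. (2025) proposed training it by ranking.

Lyu et al. (2026) evaluate a surrogate by how often it fails to place a near-optimal design above a suboptimal one. They bound this error by the training error plus complexity and Wasserstein terms. Their method, DAR, cuts the data at one quantile and trains mostly on pairs that straddle the cut. A small share of pairs from the upper part is added as a regularizer.

However, the Wasserstein term does not shrink with more data, so this bound cannot certify extrapolation. Qian et al. (2026) obtain guarantees by assuming accuracy along the optimizer's trajectory. Classical results on rank correlation and multipartite ranking concern the training distribution (Han, 1987; Clémençon et al., 2008; Uematsu and Lee, 2015). For polynomial *regression*, Kalavasis et al. (2024) prove a multiplicative, dimension-free transfer inequality. A cut reveals much less than function values do: it shows a piece of one level set. We therefore ask: **how many cuts does it take to rank the designs that were never seen?**

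We give three results for polynomials of degree at most $m$.

- **$m$ cuts suffice.** Training ranking error transfers multiplicatively to the unseen designs, with constants independent of the dimension (Theorem 7 and Corollary 8).
- **$m-1$ cuts do not.** In particular, DAR's single cut is enough in general only for linear surrogates (Theorem 9).
- **The remaining obstruction is one-dimensional.** With $m$ cuts and no further assumption, a small training error forces the objective and the surrogate to be nearly functions of one common polynomial (Theorem 4 and Corollary 5).

These results lead to a multi-cut form of DAR. They also show that DAR's regularizing pairs carry a guarantee that its main pairs lack.

The closest result to Theorem 4 is due to Kosov (2026). He shows that nearly parallel gradients force nearly proportional *top-degree parts*, and we use his inequality. Kosov and Zhukova (2026) quantify algebraic dependence through annihilating polynomials. Theorem 4 instead recovers the *whole pair* from one generator. Its proof applies the polynomiality criterion of Erman et al. (2019) over Robinson's asymptotic field (Lightstone and Robinson, 1975). The method is related to the regularity decompositions of Gaussian polynomials by Kane (2017), De and Servedio (2014) and Jones (2026). Lemma 2 starts from the classical observation that contracted hypersurfaces divide the Jacobian; see Chardin et al. (2017).

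## 2 Preliminary

**Problem setting.** The design distribution $\mu$ is either the standard Gaussian on $\mathbb R^d$ or the uniform distribution on $[-1,1]^d$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $\mathcal P_m$ for the polynomials of degree at most $m$, where $m\ge1$. The objective $f$ and the surrogate $h$ lie in $\mathcal P_m$ and are *standardized*, meaning that they have mean zero and variance one. Only orderings are used, so the observed score may be any strictly increasing function of $f$. The letters $C,c$ denote positive constants that depend only on $m$ and may change between occurrences.

**Surrogate learning.** Fix levels $-\infty\le q_0<q_1<\dots<q_{k+1}\le\infty$. The data follow $\mu$ conditioned on
$$\mathcal M=\{q_0<f\le q_{k+1}\}.$$
The levels $q_1,\dots,q_k$ are the *cuts*, where $k\geq1$. We assume that each tier $\{q_i<f\le q_{i+1}\}$ has $\mu$-mass at least $p>0$. Thus $p\le1/2$ and $k\le1/p$. For independent $x,x'\sim\mu$, define
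$$\mathcal E_i(h)=\Pr\big[h(x)\le h(x')\ \big|\ x,x'\in\mathcal M,\ f(x)>q_i\ge f(x')\big],\qquad \mathcal E_{\rm tr}(h)=\frac1k\sum_{i=1}^k\mathcal E_i(h).$$
The cross-region error of DAR is the case $k=1$. Given $n$ independent data points, $\widehat{\mathcal E}_{\rm tr}$ denotes the same average of empirical frequencies. A cut with no straddling pair contributes zero.

**Optimization.** The near-optimal set is $\mathcal X_\varepsilon=\{f\ge t\}$, where $t$ is chosen so that $\mu(\mathcal X_\varepsilon)=\varepsilon\in(0,1/2]$. It may be disjoint from $\mathcal M$. The optimization-oriented ranking error of Lyu et al. (2026) is
$$\mathcal E^{\rm rank}_\varepsilon(h)=\Pr\big[h(x)\le h(x')\ \big|\ x\in\mathcal X_\varepsilon,\ x'\notin\mathcal X_\varepsilon\big].$$

## 3 Theoretical Results

We first show that $m$ cuts align the gradients of $f$ and $h$, and we then describe all pairs with aligned gradients. Together these give the transfer inequality. Finally we show that the number of cuts is optimal. Proofs are in the Appendix.

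### 3.1 From Ranking Error to Gradient Alignment

A small ranking error across a cut means that some level set of $h$ nearly reproduces the cut.

**Lemma 1.** *Let $\pi$ be a finite measure and $q\in\mathbb R$. Let $A$ be the $\pi\otimes\pi$-mass of the pairs with $f(x)>q\ge f(x')$ and $h(x)\le h(x')$. Suppose that $\pi$ is finitely supported or charges both sides of the cut. Then some $b\in\mathbb R$ satisfies*
$$\pi\{(f-q)(h-b)<0\}\le2\sqrt A .$$

When $k\ge m$, we measure disagreement at the first $m$ cuts. For $b\in\mathbb R^m$, put
$$B_i=\{x\in\mathcal M:(f-q_i)(h-b_i)<0\},\qquad \eta(h,b)=\sum_{i=1}^m\mu(B_i).$$

The number $m$ comes from a fact about the sphere $S^2$. For polynomials $F,E$ on $S^2$, let $\{F,E\}(\omega)=\langle\omega,\nabla F\times\nabla E\rangle$ be their Jacobian.

**Lemma 2.** *Let $F,E$ be polynomials of degree at most $m$ on $S^2$, and let $q_1<\dots<q_m<\max F$. Suppose that for each $i$ there is $\gamma_i$ such that the set $\{F=q_i,\ E=\gamma_i\}\subset S^2$ is infinite. Then $\{F,E\}=0$.*

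Restricting to random spheres makes this statement robust and dimension-free. Define
$$W(f,h)^2=\mathbb E_\mu\sum_{i<j}(\partial_if\,\partial_jh-\partial_jf\,\partial_ih)^2 .$$

**Lemma 3.** *There is $N=N(m)$ with the following property. Let $k\ge m$, and let $h=af+\delta e$ with $e\in\mathcal P_m$, $\|e\|=1$, $|a|\le1$ and $0<\delta\le1$. Then for every $b\in\mathbb R^m$,*
$$\eta(h,b)\ge\delta\,p^C\,W(f,e)^N .$$

### 3.2 Aligned Polynomials Have a Common Generator

Define
$$\operatorname{dep}(f,h)=\inf\big\{\|f-u(g)\|+\|h-v(g)\|\big\}.$$
The infimum runs over polynomials $g$ on $\mathbb R^d$ and univariate polynomials $u,v$ such that $u(g),v(g)\in\mathcal P_m$.

**Theorem 4 (Stable Lüroth theorem).** *For every $d$ and all $f,h\in\mathcal P_m$ of norm at most one,*
$$c\,W(f,h)\le\operatorname{dep}(f,h)\le C\,W(f,h)^{1/C}.$$

**Corollary 5.** *If $k\ge m$, then $\operatorname{dep}(f,h)\le p^{-C}\,\mathcal E_{\rm tr}(h)^{1/C}$.*

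**Remark.** In a fixed dimension, a Hölder bound follows from the classical Lüroth theorem and the Łojasiewicz inequality. The content of Theorem 4 is that neither the exponent nor the constant depends on $d$. Corollary 5 says that a well-trained surrogate can fail in only one way: it finds the right feature $g$ and applies the wrong function to it.

### 3.3 $m$ Cuts Are Sufficient

A surrogate that is quadratic in $g$ can follow $g$ on the data and then fold back. This motivates the following quantity.

**Definition.** A polynomial in $\mathcal P_m$ is *foldable* if it equals $u(g)$ with $\deg g\le m/2$. The *folding margin* $\Delta\in[0,1]$ is the $L^2(\mu)$ distance from $f$ to the foldable polynomials.

The foldable set is closed, so $\Delta>0$ exactly when $f$ is not foldable. To see closedness, standardize $g$, pass to a convergent subsequence, and use the linear independence of the powers of the limit.

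**Lemma 6.** *If $k\ge m$ and $\Delta>0$, then $\|h-f\|\le(p\Delta)^{-C}\,\eta(h,b)$ for every $b\in\mathbb R^m$.*

**Theorem 7.** *Let $k\ge m$ and $\Delta>0$. Every standardized $h\in\mathcal P_m$ satisfies*
$$\|h-f\|^2\le(p\Delta)^{-C}\,\mathcal E_{\rm tr}(h).$$
*Moreover, let $D=\binom{d+m}{m}$ and $n\ge2$. With probability at least $1-\beta$, simultaneously for all such $h$ and all admissible cuts,*
$$\|h-f\|^2\le(p\Delta)^{-C}\left[\widehat{\mathcal E}_{\rm tr}(h)+\Big(\frac{D\log n+\log(1/\beta)}{n}\Big)^2\right].$$

Let $\Lambda=\sup_{s>0}\mu(|f-t|\le s)/s$. This is finite for almost every $t$. If $f(x)$ has a bounded density, then $\Lambda$ is at most twice that bound.

**Corollary 8.** *Let $\xi$ be either right-hand side in Theorem 7. Whenever the corresponding bound holds,*
$$\mathcal E^{\rm rank}_\varepsilon(h)\le C\varepsilon^{-1}(1+\Lambda^2)\,\xi\,\log^{2m}(3+1/\xi),$$
*where the right side is read as zero if $\xi=0$.*

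**Remark.** No distance between $\mathcal X_\varepsilon$ and $\mathcal M$ appears. The folding margin takes its place, and the two can behave very differently. Take Gaussian designs, $m=2$, $d\ge2$, and let $f$ be the standardization of $-|x-x^*|^2$. If the data are the worst 60% of designs, then $x^*$ lies at distance at least of order $\sqrt d$ from them. A foldable quadratic has a Hessian of rank at most one, and comparing second Hermite components gives
$$\Delta^2\ge\frac{d-1}{d+2|x^*|^2}.$$
For $|x^*|\le\sqrt d$, the constant in Theorem 7 is therefore bounded uniformly in $d$.

### 3.4 Fewer Cuts Are Not Sufficient

**Theorem 9.** *Let $m\ge2$, $d\ge2$ and $1\le k\le m-1$. Let the data be the worst 60% of designs, and prescribe $k$ distinct quantile levels in $(0,0.6)$.*

1. *On the cube, there are $f$ with $\Delta>0$ and a quadratic $h$ such that, for cuts at the prescribed quantiles, $\mathcal E_{\rm tr}(h)=0$ and $\mathcal E^{\rm rank}_{0.05}(h)>0.7$.*
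2. *In the Gaussian case, for every $A$ there are $f$ with $0<\Delta<1/2$ and a quadratic $h$ such that $\mathcal E_{\rm tr}(h)\le\Delta^A$ and $\mathcal E^{\rm rank}_{0.05}(h)>0.7$. The cuts can be taken arbitrarily close to the prescribed quantiles.*

**Remark.** The margin cannot be removed by adding cuts. Suppose that $\deg f\le m/2$ and $q_{k+1}<\infty$. The standardization of $-(f-q_{k+1})^2$ orders every pair of data points correctly and reverses every pair above the data. Now let $f$ have degree $r$ and not be of the form $u(g)$ with $\deg u\ge2$. Then, with at least $m$ cuts and the top designs withheld, transfer holds precisely for surrogate degrees $r\le m<2r$.

## 4 Multi-Cut Distribution-Aware Ranking

**Motivation.** Theorems 7 and 9 show that the number of cuts should match the degree of the surrogate.

**Dataset construction.** Sort the data and place $m$ cuts at evenly spaced empirical quantiles. Data-dependent cuts are allowed because Theorem 7 is uniform over their positions.

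**Ranking loss learning.** Find $h\in\mathcal P_m$ and $b\in\mathbb R^m$ such that $h\ge b_i+1$ on the samples above cut $i$ and $h\le b_i-1$ on the others. This is a linear program, and a multiple of $f$ makes it feasible. Every solution has $\widehat{\mathcal E}_{\rm tr}=0$. For fixed $m,p,\Delta,\varepsilon,\Lambda$, its target error is therefore $\widetilde O\big((D/n)^2\big)$ with high probability.

**Intra-region pairs.** The original DAR also draws pairs from above its single cut. Suppose that these pairs are oriented by their scores, and define
$$\mathcal E_{\rm in}(h)=\Pr\big[h(x)\le h(x')\ \big|\ q_1<f(x')<f(x)\le q_2\big].$$

**Corollary 10.** *For $k=1$ and $\Delta>0$, we have $\|h-f\|^2\le(p\Delta)^{-C}\,\mathcal E_{\rm in}(h)$.*

DAR therefore has a transfer guarantee for every intra-region ratio $\lambda>0$, at the cost of a factor $1/\lambda$. By Theorem 9, its loss has none at $\lambda=0$ once $m\ge2$.

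## 5 Discussion and Future Work

**Effective constants.** The proof of Theorem 4 is by contradiction and gives no explicit value of $C$. We do not know how the best exponent grows with $m$.

**Other models.** We treat noise-free orderings, polynomial classes and two product measures. Whether Theorem 4 holds for all log-concave measures is open.

**Training dynamics.** Theorem 9 shows that a one-cut loss has bad minimizers or near-minimizers. It does not show that gradient training selects them. We report no experiments and make no claim about neural surrogates.

## 6 Conclusion

A cross-region ranking loss needs exactly $m$ cuts to certify surrogates of degree $m$ beyond the data. With that many cuts, the cost of extrapolation is governed by the distance of the objective from the foldable polynomials, uniformly in the dimension.

## References

- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry*. Springer.
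- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- Carbery and Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Chardin, Cutkosky and Tran (2017). Fibers of rational maps and Jacobian matrices. arXiv:1710.00407.
- Clémençon, Lugosi and Vayatis (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.*
- De and Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.
- Erman, Sam and Snowden (2019). Big polynomial rings and Stillman's conjecture. *Invent. Math.*
- Han (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics*.
- Jones (2026). Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
- Kalavasis, Zadik and Zampetakis (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.
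- Kane (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*
- Kosov (2026). Dimension-free Markov–Bernstein-type inequality for $\mathbb R^2$-valued polynomials. arXiv:2610.13836.
- Kosov and Zhukova (2026). Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.
- Lightstone and Robinson (1975). *Nonarchimedean Fields and Asymptotic Expansions*. North-Holland.
- Lyu, Tan, Xue, He, Huang, Zhang and Qian (2026). On the learnability of offline model-based optimization: a ranking perspective. arXiv:2603.04000.
- Milnor (1964). On the Betti numbers of real varieties. *Proc. AMS*.
- Qian, Wang, Tan and Xue (2026). Rethinking learnability in offline data-driven optimization. arXiv:2609.01493.
- Schinzel (2000). *Polynomials with Special Regard to Reducibility*. Cambridge.
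- Tan et al. (2025). Offline model-based optimization by learning to rank. *ICLR*.
- Trabucco, Geng, Kumar and Levine (2022). Design-Bench: benchmarks for data-driven offline model-based optimization. *ICML*.
- Uematsu and Lee (2015). Statistical optimality in multipartite ranking and ordinal regression. *IEEE TPAMI*.

## Appendix: Proofs

### A.1 Tools

Identify a homogeneous polynomial of degree $r$ with its symmetric coefficient tensor. Write $|\cdot|$ for the Frobenius norm, so that $|AB|\le|A||B|$. For $P\in\mathcal P_r$, let $P_{(r)}$ be its homogeneous part of degree $r$.

**(T1)** (Carbery and Wright, 2001.) Under any log-concave probability measure, a nonzero $P\in\mathcal P_r$ satisfies $\Pr(|P|\le s\|P\|_2)\le C_rs^{1/r}$. Also $\|P\|_q\le C_rq^r\|P\|_1$ for $q\ge1$.

**(T2)** For $P,Q\in\mathcal P_r$, with constants depending only on $r$,
$$\operatorname{dist}(P,\mathcal P_{r-1})\asymp|P_{(r)}|,\qquad\|PQ\|\le C_r\|P\|\|Q\|,\qquad W(P,Q)\le C_r\|P\|\|Q\|.$$
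The first relation follows by expanding in products of monic orthogonal polynomials. The second follows from (T1). For the third, equivalence of norms in one variable gives
$$\mathbb E|\nabla P|^2\le C_r\sum_i\mathbb E\operatorname{Var}_{x_i}P\le C_r\,r\,\|P\|^2.$$
Now apply Cauchy–Schwarz and (T1) to $|\nabla P|^2$ and $|\nabla Q|^2$.

**(T3)** (Kosov, 2026, Theorem 1.1.) For product measures whose marginal densities are at most one, and $P,Q\in\mathcal P_r$ with $r\geq1$,
$$W(P,Q)^2\ge c_r\big(|P_{(r)}|^2|Q_{(r)}|^2-\langle P_{(r)},Q_{(r)}\rangle^2\big).$$

**(T4)** (Erman et al., 2019, Theorem 2.2.) Let $G$ be a commutative, nonnegatively graded algebra with $G_0=K$ a field of characteristic zero. Suppose that each nonzero homogeneous element of positive degree has nonzero image under some homogeneous derivation of negative degree. Then $G$ is a polynomial ring over $K$ on homogeneous generators of positive degree.

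**(T5)** (Lüroth, Gordan, Noether; see Schinzel, 2000, §1.2.) Two algebraically dependent polynomials over a field $K$ of characteristic zero lie in $K[g]$ for some polynomial $g$.

**(T6)** (Bochnak et al., 1998, Corollary 2.6.7.) Let $\Phi,\Psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\Phi=0$ wherever $\Psi=0$. Then $|\Phi|^N\le C'|\Psi|$ for some $N$ and $C'$.

**(T7)** (Milnor, 1964.) A subset of $\mathbb R^3$ defined by equations of degree at most $r$ has at most $r(2r-1)^2$ connected components.

### A.2 Proof of Lemma 1

Let $U=\{f>q\}$ and $V=\{f\le q\}$. Choose $b$ with $\pi(h<b)\le\pi(V)\le\pi(h\le b)$. These two inequalities give
$$\pi(U,\,h<b)\le\pi(V,\,h\ge b),\qquad\pi(V,\,h>b)\le\pi(U,\,h\le b).$$
In each inequality, the product of the two sides is a mass of misranked pairs, so it is at most $A$. Hence each left side is at most $\sqrt A$. ∎

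### A.3 Proof of Lemma 2

Let $\mathcal A=\mathbb R[\omega_1,\omega_2,\omega_3]/(|\omega|^2-1)$. This ring is a UFD by Nagata's criterion: $1-\omega_3$ is prime, and inverting it gives a localization of $\mathbb R[s,t]$ through stereographic projection. Degree is additive on $\mathcal A$, because the associated graded ring $\mathbb R[\omega]/(|\omega|^2)$ is a domain. Put $J=\{F,E\}$, which has degree at most $2m-1$. We may assume that $E$ is not constant.

**Step 1: Shared factors divide the Jacobian.** Coprime elements of the two-dimensional UFD $\mathcal A$ have finitely many common zeros. Hence $F-q_i$ and $E-\gamma_i$ share an irreducible factor $w_i$ with infinitely many real zeros. The Leibniz rule gives $w_i\mid\{w_iP,w_iQ\}$ for all $P,Q$, so $w_i\mid J$. No two of the $w_i$ are associates, since the $q_i$ are distinct. Thus $\prod_iw_i$ divides $J$.

Suppose that $\sum_i\deg w_i\ge2m-1$. Then $J$ is a constant multiple of $\prod_iw_i$. At a maximum point of $F$, the Jacobian vanishes and no $w_i$ does. The constant is therefore zero, and we are done.

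**Step 2: Small total degree forces parallel circles.** Suppose now that $\sum_i\deg w_i\le2m-2$. Then at least two factors have degree one. Reorder the factors so that those of degree one are $w_1,\dots,w_s$, and let $C_1,\dots,C_s$ be their zero circles.

The ring $\mathcal A/(w_l)$ consists of the real trigonometric polynomials on $C_l$, and its units are constants. For $j\ne l$, the image of $w_j$ divides the nonzero constant $q_l-q_j$. So $w_j$ is constant on $C_l$. In particular, the circles are parallel. Let $\partial_\theta$ generate the rotations about their common axis.

We claim that if $\deg P\le s$ and $P$ is constant on each $C_l$, then $\partial_\theta P=0$. Indeed, $\partial_\theta P$ has degree at most $s$ and vanishes on each $C_l$. It is therefore a constant multiple of $w_1\cdots w_s$, and so it is constant on every parallel circle. It also has mean zero on every such circle. This proves the claim.

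**Step 3: Counting.** If $s=m$, the claim makes both $F$ and $E$ rotation invariant, so $J=0$.

If $s<m$, consider $j>s$. If $\deg w_j\le s$, then $w_j$ is rotation invariant. It then vanishes on a whole circle and has a factor of degree one, which contradicts irreducibility. So $\deg w_j\ge s+1$, and
$$\sum_i\deg w_i\ge s+(m-s)(s+1)=2m-1+(s-1)(m-1-s)\ge2m-1.$$
This contradicts the assumption of Step 2. ∎

### A.4 Proof of Lemma 3

Write $W=W(f,e)$, and assume $W>0$. Since $\|f-q\|\ge1$ for every $q$, (T1) provides $\kappa=p^C\le1$ such that $f$ falls in any closed interval of length $\kappa$ with probability at most $p/2$. Consequently $q_{i+1}-q_i>\kappa$. Also, each of $\{f\le q_1-\kappa\}$ and $\{f\ge q_m+\kappa\}$ has mass at least $p/2$.

**Step 1: A random sphere.** Define $X:S^2\to\mathbb R^d$ by $X_i(\omega)=y_i+\langle z_i,\omega\rangle$, with the pairs $(y_i,z_i)$ independent across $i$ and distributed as follows.

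- In the Gaussian case, $(y_i,z_i)\sim\mathcal N(0,I_4/2)$.
- On the cube, $y_i$ is the average of two independent uniform variables on $[-1,1]$. Given $y_i$, the vector $z_i$ is uniform on the sphere of radius $1-|y_i|$ in $\mathbb R^3$.

For every $\omega$, the points $X(\omega)$ and $X(-\omega)$ are independent with law $\mu$. In the Gaussian case this is immediate. On the cube, Archimedes' theorem makes $\langle z_i,\omega\rangle$ uniform on $[-(1-|y_i|),\,1-|y_i|]$. This is exactly the conditional law of half the difference of two uniform variables, given their average.

Let $F=f\circ X$, $E=e\circ X$ and $H=h\circ X$. Write $o=(0,0,1)$, $x=X(o)$ and $x'=X(-o)$. With $\Omega_{ij}=\partial_if\,\partial_je-\partial_jf\,\partial_ie$, we have
$$J:=\{F,E\}(o)=\sum_{i\ne j}\Omega_{ij}(x)\,z_{i1}z_{j2}.$$

Given $(x,x')$, the vectors $(z_{i1},z_{i2})$ are independent and rotation invariant. Their coordinates have variance $v_i$ and fourth moment at most $3v_i^2$. In the Gaussian case $v_i=1/2$, and we set $\underline v_i=1/2$. On the cube,
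$$v_i=\tfrac12\min\{(1-x_i)(1-x_i'),\,(1+x_i)(1+x_i')\}\ \ge\ \underline v_i:=\tfrac18(1-x_i^2)(1-x_i'^2).$$
It follows that
$$\mathbb E[J^2\mid x,x']=\sum_{i\ne j}\Omega_{ij}(x)^2v_iv_j\ \ge\ U(x,x'):=\sum_{i\ne j}\Omega_{ij}(x)^2\,\underline v_i\,\underline v_j .$$
The function $U$ is a polynomial of degree at most $4m+4$. Equivalence of norms on polynomials in the two variables $x_i,x_j$ gives $\mathbb EU\ge cW^2$.

The signs of the $z_{i1},z_{i2}$ are independent and uniform given their absolute values. Bonami's inequality for these signs, followed by Minkowski's inequality, gives
$$\mathbb E[J^4\mid x,x']\le81\cdot9\ \mathbb E[J^2\mid x,x']^2 .$$
By Paley–Zygmund, $J^2\ge U/2$ with conditional probability at least $c$.

**Step 2: A good event.** On polynomials of degree at most $m$ on $S^2$, fix a multiple $\|\cdot\|_*$ of the $L^2$ norm that dominates both the supremum and the Lipschitz constant. Then $\mathbb E\|F\|_*^2$ and $\mathbb E\|E\|_*^2$ are at most $C$. Let $\mathcal G$ be the event that
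$$F(o)\le q_1-\kappa,\qquad F(-o)\ge q_m+\kappa,\qquad|J|\ge p^CW,\qquad\|F\|_*,\|E\|_*\le L .$$

The first two conditions depend only on $(x,x')$ and hold together with probability at least $p^2/4$. By (T1), $U\ge p^CW^2$ outside a set of probability $p^2/8$. So the first three conditions hold with probability at least $cp^2$. Take $L=C/p\ge1$ with $C$ large. Markov's inequality then gives $\Pr(\mathcal G)\ge cp^2$.

**Step 3: Crossing the cuts.** Fix distinct meridians $\Gamma_1,\dots,\Gamma_M$ from $o$ to $-o$, where $M=(m+1)(2m+1)^2+1$. Let $\ell_{ij}$ be the length of $\{\omega\in\Gamma_j:X(\omega)\in B_i\}$. Then $\mathbb E\,\ell_{ij}=\pi\,\mu(B_i)$. Let $\gamma_i$ be the point of $[-L,L]$ nearest to $(b_i-aq_i)/\delta$. We claim that on $\mathcal G$,
$$\min_{\Gamma_j}\big(|F-q_i|+|E-\gamma_i|\big)\le\frac{8L^2\ell_{ij}}{\kappa\delta}.\tag{1}$$

The left side is at most $4L$, so we may assume $\ell_{ij}<\kappa/(2L)$. Choose a subarc of $\Gamma_j$ along which $F$ goes from $q_i-\kappa$ to $q_i+\kappa$ and stays between these values. This subarc has length at least $2\kappa/L$, and $X$ maps it into $\mathcal M$.

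On its initial piece of length $\kappa/(2L)$ we have $F<q_i$. This piece is not mapped entirely into $B_i$, so it contains a point with $H\le b_i$. At that point $(F-q_i)+(H-b_i)<0$. In the same way, this sum is positive somewhere on the final piece. Hence some point of the subarc satisfies
$$F-q_i=-(H-b_i)=r,\qquad|r|\le\kappa.$$

Both $F$ and $H$ are $2L$-Lipschitz. So all points of the subarc at distance less than $|r|/(2L)$ from this point map into $B_i$, and therefore $|r|\le2L\ell_{ij}$. Since $\delta E=H-aF$, at this point
$$\big|E-(b_i-aq_i)/\delta\big|\le2|r|/\delta.$$
Since $|E|\le L$, the same bound holds for $|E-\gamma_i|$. This proves (1).

**Step 4: An inequality on the sphere.** Consider the set of tuples $(F,E,q,\gamma,\kappa)$ satisfying these conditions:

- $\|F\|_*\le1$, $\|E\|_*\le1$, $\gamma\in[-1,1]^m$ and $\kappa\ge0$;
- the sequence $F(o),q_1,\dots,q_m,F(-o)$ increases by at least $\kappa$ at each step.

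This set is compact and semialgebraic, and it depends only on $m$. On it, define
$$\Phi=\kappa\,\{F,E\}(o),\qquad\Psi=\sum_{i,j}\min_{\Gamma_j}\big(|F-q_i|+|E-\gamma_i|\big).$$

Suppose that $\Psi=0$ and $\kappa>0$. Each set $\{F=q_i,\ E=\gamma_i\}$ meets every $\Gamma_j$ away from the poles, so it has at least $M$ points. By (T7) it is infinite, and Lemma 2 gives $\Phi=0$. Thus (T6) yields $|\Phi|^N\le C\Psi$, with $N$ and $C$ depending only on $m$.

On $\mathcal G$, apply this inequality to $(F,E,q,\gamma,\kappa)/L$. Together with (1), it gives
$$\Big(\frac{\kappa|J|}{L^3}\Big)^N\le\frac{CL}{\kappa\delta}\sum_{i,j}\ell_{ij}.$$
So $\sum_{i,j}\ell_{ij}\ge\delta p^CW^N$ on $\mathcal G$. Taking expectations gives $\pi M\,\eta(h,b)\ge\Pr(\mathcal G)\,\delta p^CW^N$, which proves the lemma. ∎

### A.5 Proof of Theorem 4

The lower bound follows from $W(u(g),v(g))=0$, bilinearity of the minors defining $W$, and (T2). Here we may restrict to approximants of norm at most $3$, since $\operatorname{dep}(f,h)\le2$.

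Suppose that the upper bound fails for one of the two families of measures. Then for each $\nu\in\mathbb N$ there is a pair $f_\nu,h_\nu$, in some dimension $d_\nu$, such that
$$\operatorname{dep}(f_\nu,h_\nu)>\nu\,W(f_\nu,h_\nu)^{1/\nu}.$$
Put $\rho_\nu=\operatorname{dep}(f_\nu,h_\nu)/\nu$. Then $0<\rho_\nu\le2/\nu$ and $W(f_\nu,h_\nu)<\rho_\nu^{\,\nu}$.

**Step 1: A limit ring.** Fix a nonprincipal ultrafilter on $\mathbb N$, and read statements about sequences along it. A real sequence is *moderate* if its absolute value is at most $\rho_\nu^{-A}$ for some $A$. It is *negligible* if its absolute value is at most $\rho_\nu^A$ for every $A$. Moderate sequences modulo negligible ones form a field $K$ of characteristic zero. The sequence $W(f_\nu,h_\nu)$ is negligible, and $\operatorname{dep}(f_\nu,h_\nu)$ is not.

Let $R$ consist of the sequences of polynomials in $d_\nu$ variables with bounded degree and moderate norm, modulo those of negligible norm. By (T2), $R$ is a $K$-algebra. Let $R_r$ be the subspace of elements with a representative of degree at most $r$. Our sequences define elements $f,h\in R_m$.

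Similarly, let $G_r$ consist of the sequences of forms of degree $r$ with moderate Frobenius norm, modulo those of negligible norm. By (T2), the map $P\mapsto P_{(r)}$ identifies $R_r/R_{r-1}$ with $G_r$. So $G=\bigoplus_rG_r$ is the associated graded algebra of $R$.

**Step 2: $R$ is a polynomial ring.** Let $0\ne T\in G_r$ with $r\ge1$. Write $T^{[j]}$ for the flattening of $T$ into a $d_\nu^{\,j}\times d_\nu^{\,r-j}$ matrix. The operator norm of $T^{[r]}$ equals $|T|$, which is not negligible. Let $j\ge1$ be the least index for which $\sigma=\|T^{[j]}\|_{\rm op}$ is not negligible. Choose unit singular vectors with $T^{[j]}V=\sigma Q$.

The tensor $Q$ is symmetric of order $j$. For $0<i<j$, and tensors $y,y'$ of orders $i$ and $j-i$,
$$\langle Q,y\otimes y'\rangle=\sigma^{-1}\langle T,y\otimes y'\otimes V\rangle .$$
Hence $\|Q^{[i]}\|_{\rm op}\le\|T^{[i]}\|_{\rm op}/\sigma$, which is negligible.

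Define $\partial P=\langle Q,\nabla^jP\rangle$. For a form $P$ of degree $l$ we have $|\partial P|\le l!\,|P|$. So $\partial$ is a well-defined $K$-linear map on $G$ of degree $-j$. For forms $A$ and $B$,
$$\partial(AB)=(\partial A)B+A\,\partial B+\sum_{0<i<j}\binom ji\big\langle Q,\nabla^iA\otimes\nabla^{j-i}B\big\rangle .$$
Up to a constant depending on the degrees, the $i$-th term of the sum is the symmetrization of $(A^{[i]})^{\top}Q^{[i]}B^{[j-i]}$. The Frobenius norm of this matrix is at most $\|Q^{[i]}\|_{\rm op}|A||B|$, which is negligible. Thus $\partial$ is a derivation of $G$.

Finally, $|\partial T|=\frac{r!}{(r-j)!}\,\sigma$ is not negligible, so $\partial T\ne0$. By (T4), $G$ is a polynomial ring on homogeneous generators of positive degree. Lift these generators to $R$, and give each lift the degree of its generator as its weight. By induction on $r$, the monomials of weight at most $r$ in the lifts form a basis of $R_r$. So $R$ is a polynomial ring over $K$, filtered by weighted degree.

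**Step 3: $f$ and $h$ are algebraically dependent.** Let $P,Q\in K[f,h]\cap R_r$ with $r\ge1$. Represent them as polynomials in $f_\nu,h_\nu$ with moderate coefficients. By the chain rule, $\nabla P\wedge\nabla Q$ is a moderate polynomial times $\nabla f_\nu\wedge\nabla h_\nu$. By Cauchy–Schwarz and (T1), $W(P,Q)$ is negligible. By (T2), it remains negligible when we pass to representatives of degree at most $r$.

Now (T3) shows that the Gram determinant of $P_{(r)}$ and $Q_{(r)}$ is negligible. If $P_{(r)}\ne0$ in $G_r$, it follows that
$$Q_{(r)}=\frac{\langle P_{(r)},Q_{(r)}\rangle}{|P_{(r)}|^2}\,P_{(r)}\quad\text{in }G_r.$$
So $K[f,h]\cap R_r$ has an image of dimension at most one in $G_r$. By induction,
$$\dim_K\big(K[f,h]\cap R_r\big)\le r+1.$$
The $\binom{l+2}{2}$ monomials of degree at most $l$ in $f,h$ all lie in $R_{ml}$. For large $l$ they must be linearly dependent.

**Step 4: Contradiction.** The elements $f,h$ involve finitely many generators of $R$. By (T5), $f=u(g)$ and $h=v(g)$ for some $g\in R$ and $u,v\in K[s]$. If $g$ is constant, take $u$ and $v$ constant. Let $r$ be the weighted degree of $g$. Weighted degree is additive under products, so $r\deg u\le m$ and $r\deg v\le m$.

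Choose representatives $g_\nu$ of degree at most $r$, and $u_\nu,v_\nu$ of degrees at most $\deg u,\deg v$. Then $u_\nu(g_\nu)$ and $v_\nu(g_\nu)$ lie in $\mathcal P_m$, and their distances from $f_\nu$ and $h_\nu$ are negligible. Hence $\operatorname{dep}(f_\nu,h_\nu)$ is negligible, a contradiction. ∎

### A.6 Proof of Corollary 5

Apply Lemma 1 at each of the first $m$ cuts, with $\pi$ the restriction of $\mu$ to $\mathcal M$. This gives $b$ such that
$$\eta(h,b)\le2\sum_{i\le m}\sqrt{\mathcal E_i(h)}\le2m\sqrt{\mathcal E_{\rm tr}(h)/p}.\tag{2}$$
Lemma 3, with $a=0$, $\delta=1$ and $e=h$, now gives $W(f,h)^N\le p^{-C}\sqrt{\mathcal E_{\rm tr}(h)}$. Theorem 4 completes the proof. ∎

### A.7 Proof of Lemma 6

Write $h=af+\delta e$, where $a=\mathbb E[fh]$ and $\delta=\sqrt{1-a^2}$. If $\delta>0$, then $e$ is standardized and orthogonal to $f$.

**Step 1: Bounding $\delta$.** Assume $\delta>0$. We show that $\operatorname{dep}(f,e)\ge\Delta$. Since $\Delta\le1$, it suffices to consider approximants with
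$$\zeta:=\|f-u(g)\|+\|e-v(g)\|<1.$$
If $\deg g>m/2$, then $u$ and $v$ are affine. So $\alpha u+\alpha'v$ is constant for some unit vector $(\alpha,\alpha')$. The standardized polynomial $\alpha f+\alpha'e$ would then lie within $\zeta<1$ of a constant, which is impossible. Hence $u(g)$ is foldable, and $\zeta\ge\Delta$.

Theorem 4 now gives $W(f,e)\ge(\Delta/C)^C$. By Lemma 3,
$$\delta\le(p\Delta)^{-C}\eta(h,b).$$
This bound is trivial when $\delta=0$.

**Step 2: The sign of $a$.** If $a\ge0$, then $\|h-f\|^2=2(1-a)\le2\delta^2$, and we are done.

If $a<0$, then $\|h+f\|^2\le2\delta^2$. Take $\kappa$ as in A.4. If $2\delta^2/\kappa^2>p/4$, then $\|h-f\|\le2\le p^{-C}\delta$, and Step 1 applies.

Otherwise, $|h+f|<\kappa$ outside a set of mass $p/4$. The sets $\{q_0<f\le q_1-\kappa\}$ and $\{q_1+\kappa<f\le q_2\}$ each have mass at least $p/2$. Away from the exceptional set, $h>-q_1$ on the first and $h<-q_1$ on the second. Whatever $b_1$ is, one of these two remainders lies in $B_1$. Thus $\eta(h,b)\ge p/4$, and the claim follows from $\|h-f\|\le2$. ∎

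### A.8 Proof of Theorem 7

The population bound follows from Lemma 6 and (2).

For the sample bound, let $\pi=\mu(\cdot\mid\mathcal M)$, and let $\hat\pi$ be the empirical measure. The sets $\{(f-q)(h-b)<0\}$, with $q,b\in\mathbb R$ and $h\in\mathcal P_m$, form a class of VC dimension $O(D)$. The relative VC inequality (Boucheron et al., 2005, §5.1) shows that, with probability at least $1-\beta$, every set $B$ in this class satisfies
$$\pi(B)\le2\hat\pi(B)+C\,\frac{D\log n+\log(1/\beta)}{n}.$$
Lemma 1, applied to $\hat\pi$, gives thresholds $b_i$ with $\hat\pi(B_i)\le2\big(\widehat{\mathcal E}_{\rm tr}(h)/p\big)^{1/2}$. Since $\mu(B_i)\le\pi(B_i)$, Lemma 6 gives the result. ∎

### A.9 Proof of Corollary 8

If $\xi=0$, then $h=f$. Otherwise put $s=C\sqrt\xi\,\log^m(3+1/\xi)$. Markov's inequality, with the moment of order $\log(3+1/\xi)$ in (T1), gives $\mu(|h-f|>s)\le\xi$.

Suppose that $f(x)\ge t>f(x')$ and $h(x)\le h(x')$. Then either $|h-f|>s$ at one of the two points, or both $f(x)$ and $f(x')$ lie within $2s$ of $t$. Hence
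$$\varepsilon(1-\varepsilon)\,\mathcal E^{\rm rank}_\varepsilon(h)\le2\xi+(2s\Lambda)^2.\qquad∎$$

### A.10 Proof of Theorem 9

Let $q_1<\dots<q_k$ be the prescribed quantiles of the coordinate $x_1$. Let $\Pi$ be a monic polynomial of degree $m-1$ that vanishes at all of them. For small $\sigma>0$, put
$$f_\sigma=x_1+\sigma x_2\Pi(x_1).$$
Standardization does not change any ranking, so we suppress it.

The polynomial $f_\sigma$ has degree $m$, and it has degree one in $x_2$. In any representation $f_\sigma=u(g)$, we must therefore have $\deg u=1$ and $\deg g=m$. So its margin $\Delta_\sigma$ is positive. Moreover,
$$f_\sigma-q_i=(x_1-q_i)\Big(1+\sigma x_2\frac{\Pi(x_1)}{x_1-q_i}\Big).\tag{3}$$

**Step 1: The cube.** For small $\sigma$, the second factor in (3) is positive on the whole cube. The cuts of $f_\sigma$ thus coincide with those of $x_1$. The 60% quantile of $x_1$ is $0.2$, so for small $\sigma$ the data lie in $\{x_1<1/4\}$. The surrogate $h=-(x_1-1/4)^2$ increases with $x_1$ there, and so $\mathcal E_{\rm tr}(h)=0$.

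As $\sigma\to0$, the target error converges to its value for the objective $x_1$. In that limit, $x_1$ is uniform on $[0.9,1]$ and $x_1'$ is uniform on $[-1,0.9]$. The pair is misranked exactly when $x_1'\ge1/2-x_1$. This has probability $1.35/1.9>0.71$.

**Step 2: Gaussian designs.** Take $h=-(x_1-1/2)^2$. The 60% quantile of $x_1$ is below $0.26$, so $q_{k+1}<0.3$ for small $\sigma$. In a misranked training pair, one of the points must either make the second factor in (3) nonpositive or satisfy $|\sigma x_2\Pi(x_1)|\ge0.2$. By Markov's inequality, $\mathcal E_{\rm tr}(h)=O(\sigma^{A'})$ for every $A'$.

For fixed $d$, the margin $\Delta_\sigma$ is a positive semialgebraic function of $\sigma$. It is therefore at least a fixed power of $\sigma$ near zero. It also tends to zero, because $x_1$ is foldable. Hence, for small $\sigma$, we have $\Delta_\sigma<1/2$ and $\mathcal E_{\rm tr}(h)\le\Delta_\sigma^A$.

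In the limit $\sigma\to0$, near-optimal designs have $x_1>1.64$. They are then ranked below every suboptimal design with $x_1'\ge-0.64$. The limiting target error is thus at least $(0.95-0.262)/0.95>0.72$. ∎

### A.11 Proof of Corollary 10

Take $\{q_1<f\le q_2\}$ as the data region, and divide it into $m+1$ tiers of equal mass. Each tier has mass at least $p/(m+1)$. A cut with a fraction $\theta$ of the region below it has error at most
$$\frac{\mathcal E_{\rm in}(h)}{2\theta(1-\theta)}\le(m+1)\,\mathcal E_{\rm in}(h).$$
The claim now follows from Theorem 7. ∎
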